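# Multistage tests for a Gaussian first-order autoregression: the number of stages in the stationary, unit-root and explosive cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-sided testing problem with an indifference zone is considered for the coefficient of a Gaussian first-order autoregression that starts at zero and has known innovation variance. The coefficient ranges over $[-r,r]$, and the error probabilities $\alpha,\beta$ go to zero with $|\log\alpha|/|\log\beta|$ tending to a positive, finite limit. The smallest number of adaptively sized stages that keeps the expected sample size within a factor $1+\eta$ of the fully sequential optimum, at every parameter value, is determined asymptotically. If $r<1$, three stages suffice. If $r=1$, no bounded number does: the answer is $\log^*(1/\alpha)+O(1)$, where $\log^*$ is the iterated logarithm. As $\eta$ subsequently goes to zero, the bounded term is asymptotic to $\Gamma|\log\eta|^{3/2}$, with $\Gamma$ given by the lowest eigenvalue of a sextic oscillator. If $r>1$, the answer is asymptotic to $\log|\log\alpha|/(2\log\log|\log\alpha|)$ for every fixed $\eta$. The upper bounds are attained by explicit tests, and the lower bounds hold for all randomized multistage tests.

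## 1 Introduction

A sequential test saves observations at the price of examining the data after each one. A multistage test examines them only a few times, and the basic question is how many examinations it takes to recover the savings. Lorden [11] gave the classical answer for iid data. Three stages match the best fully sequential test to first order when the error probabilities vanish at comparable rates. With adaptive stage sizes, this holds simultaneously over the parameter values when separated hypotheses are tested in an exponential family. For refinements see [3, 4, 5], and for a survey see [6].

Xing and Fellouris [18] took the question beyond iid data. For two simple hypotheses, they proved that three or four stages of deterministic sizes are asymptotically optimal if the average log-likelihood ratio concentrates exponentially fast and the error probabilities are not too asymmetric. They removed the latter restriction in [19] by letting the number of stages grow. One of their main examples is an autoregression with coefficient in $(-1,1)$. They leave open the construction of multistage tests that are optimal under *every* distribution in the two hypotheses, outside iid exponential families.

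More is known about fully sequential procedures. Asymptotically optimal tests of composite hypotheses for finite Markov chains are given in [17]. For the autoregression, Lai and Siegmund [10] showed that sampling until the observed information reaches a prescribed level makes the least-squares estimator asymptotically normal uniformly over $[-1,1]$.

In this paper we answer the multistage question for the Gaussian autoregression with known variance, when $|\log\alpha|/|\log\beta|$ has a positive, finite limit. Let the coefficient range over $[-r,r]$, and require an expected sample size within a factor $1+\eta$ of the optimum at every coefficient. The number of stages that is necessary and sufficient is as follows.

| Range | Number of stages | Limit |
|---|---|---|
| $r<1$ | $3$ | $\alpha,\beta\to0$, small fixed $\eta$ |
| $r=1$ | $\log^*(1/\alpha)+(\Gamma+o(1))\lvert\log\eta\rvert^{3/2}$ | $\alpha,\beta\to0$, then $\eta\to0$ |
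| $r>1$ | $(\tfrac12+o(1))\log\lvert\log\alpha\rvert/\log\log\lvert\log\alpha\rvert$ | $\alpha,\beta\to0$, any fixed $\eta$ |

Here $\Gamma\in(0.87,0.91)$ is an absolute constant. The second line also applies to the parameter set $(-1,1)$ of [18], and to the test of a simple unit-root hypothesis against a simple stationary one. Thus Lorden's three-stage principle fails in a standard time-series model, even with $\alpha=\beta$. At the unit root, any fixed number of stages has an unbounded loss of efficiency.

Several of our tools are borrowed. The first line of the table adapts Lorden's arguments. The information clock comes from [10], the mixture martingale from [16], and the change-of-measure lower bound is in the spirit of [9]. Bartroff [3, 4] reduced multistage testing to a multistage boundary-crossing problem, there for Brownian motion with drift. Steps scaled to the distance from a boundary recall the walk on spheres [12]. The iterated logarithm appears as a number of rounds in coin selection [1], and our lower bound for $r>1$ resembles those for batched bandits [13]. To our knowledge, the last two lines of the table and the results of Section 5 are new.

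Section 2 formulates the problem and Section 3 describes the tests. Section 4 states the main results. Section 5 treats the continuous-time sampling problem behind the constant $\Gamma$, and Section 6 concludes. Proofs are collected in Appendices A, B and C.

We write $x^+=x\vee0$ and $1/0=\infty$. The iterated logarithm $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to a value of at most $1$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the true coefficient or on the error probabilities. We write $x\asymp y$ if $c\le x/y\le C$, and $x\sim y$ if $x/y\to1$.

## 2 Problem formulation

We observe
$$X_n=\mu X_{n-1}+\xi_n,\qquad X_0=0,$$
where the $\xi_n$ are iid standard Gaussian and $\mu\in M\equiv[-r,r]$, with $0<r<\infty$. We denote the distribution and the expectation by $\mathsf P_\mu$ and $\mathsf E_\mu$. Given $\mu_0<\mu_1$ in $M$, we test
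$$H_0:\mu\le\mu_0\qquad\text{versus}\qquad H_1:\mu\ge\mu_1 .$$

### 2.1 Tests

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent uniform variable, which permits randomization. A *test* $(\tau,d)$ consists of an almost surely finite stopping time and an $\mathcal F_\tau$-measurable decision $d\in\{0,1\}$. It belongs to $\mathcal C(\alpha,\beta)$ if, for $\mu\in M$,
$$\mathsf P_\mu(d=1)\le\alpha\ \text{ when }\mu\le\mu_0,\qquad \mathsf P_\mu(d=0)\le\beta\ \text{ when }\mu\ge\mu_1 .$$

It is a *$K$-stage test* if $\tau=n_K$ for finite random integers $0=n_0\le n_1\le\dots\le n_K$, where each $n_{k+1}$ is $\mathcal F_{n_k}$-measurable. Stopping early amounts to leaving the remaining stages empty.

### 2.2 Goals

The optimal expected sample size at $\mu$ is
$$\mathcal L_\mu\equiv\inf\{\mathsf E_\mu[\tau]:(\tau,d)\in\mathcal C(\alpha,\beta)\}.$$
For $\eta>0$, let $K^*(\alpha,\beta,\eta)$ be the smallest $K$ for which some $K$-stage test in $\mathcal C(\alpha,\beta)$ satisfies
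$$\mathsf E_\mu[\tau]\le(1+\eta)\mathcal L_\mu\qquad\text{for every }\mu\in M. \tag{2.1}$$
Our goal is to approximate $K^*$ as $\alpha,\beta\to0$. Throughout, this limit is taken so that
$$a\equiv|\log\alpha|,\qquad b\equiv|\log\beta|,\qquad a/b\ \text{converges to a number in }(0,\infty). \tag{2.2}$$

### 2.3 The observed information

Set
$$S_n\equiv\sum_{i=1}^nX_{i-1}^2,\qquad U_n\equiv\sum_{i=1}^nX_{i-1}X_i,\qquad T(v)\equiv\inf\{n:S_n\ge v\},$$
and let $\hat\mu_n$ be the projection of $U_n/S_n$ on $M$. Then
$$\log\frac{d\mathsf P_\mu}{d\mathsf P_{\mu'}}(\mathcal F_n)=(\mu-\mu')(U_n-\mu S_n)+\tfrac12(\mu-\mu')^2S_n. \tag{2.3}$$
The amount of information needed at $\mu$ will turn out to be
$$s(\mu)\equiv\frac{2a}{((\mu-\mu_0)^+)^2}\wedge\frac{2b}{((\mu_1-\mu)^+)^2}. \tag{2.4}$$
On $M$ we have $s(\mu)\asymp a$, and $\log s$ has a bounded Lipschitz constant. We also set
$$s_*\equiv\min_M s,\qquad\gamma\equiv(1-\mu^2)^+,\qquad\theta\equiv\log(|\mu|\vee1),\qquad m\equiv\sqrt a+\gamma a.$$

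## 3 The multistage tests

All the proposed tests report the decision of one fully sequential test. They differ only in when they look at the data.

### 3.1 Error control

Let $B_x(v)\equiv\{(1+v)(2x+\log(1+v))\}^{1/2}$. Given an integer $N$, let $\sigma$ be the first $n\le N$ at which
$$U_n-\mu_0S_n\ge B_{a+1}(S_n)\qquad\text{or}\qquad \mu_1S_n-U_n\ge B_{b+1}(S_n), \tag{3.1}$$
with $\sigma=N$ if there is none. Set $d=1$ if the first inequality holds at $\sigma$, and $d=0$ otherwise.

A *schedule* is a sequence of planned looks, each determined by the data at the preceding one, the last being at least $N$. Looks that lie in the past are skipped, and looks beyond $N$ are moved to $N$. The associated test stops at the first look that is at least $\sigma$ and reports $d$. A schedule with at most $K$ looks gives a $K$-stage test.

**Theorem 3.1.** *There are constants $C_1,C_2$, depending only on $r,\mu_0,\mu_1$, with the following property. Let $\alpha,\beta\in(0,1)$, $\bar v\equiv C_1(1+a+b)$ and $N\equiv\lceil C_2(1+a+b)\rceil$. Then $\sigma\le T(\bar v)$, and both $(\sigma,d)$ and the test associated with any schedule belong to $\mathcal C(\alpha,\beta)$.*

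*Proof.* Appendix A. ∎

We use this $N$ from now on.

### 3.2 The schedule for $r<1$

Look at $n_1=\lceil\sqrt a\rceil$, then at $\lceil(1+\eta/2)(1-\hat\mu_{n_1}^2)\,s(\hat\mu_{n_1})\rceil$, and finally at $N$.

### 3.3 The schedule for $r=1$

Let $\lambda$ be the lowest eigenvalue on $L^2(\mathbb R)$ of
$$-\frac12\frac{d^2}{dy^2}+\frac{7y^2}{8}+\frac{y^6}{32},\qquad\text{and set}\qquad\Gamma\equiv\frac{4\sqrt2}{3\pi\lambda}. \tag{3.2}$$
Dropping the sextic term gives $\lambda>\sqrt7/4$, and the trial function $e^{-3y^2/4}$ gives $\lambda<0.685$. Hence $0.87<\Gamma<0.91$.

The schedule has three free parameters: $\epsilon\in(0,1/10)$, a small $\kappa>0$ and a large integer $\ell$. Set $\ell_0\equiv\ell$ and
$$t_k\equiv\pi\sqrt{\frac{1-\epsilon}{8\ell_k}},\qquad \ell_{k+1}\equiv\ell_k-(1-\epsilon)\lambda t_k,\qquad J\equiv\min\{k:\ell_k\le\epsilon\ell\}. \tag{3.3}$$
For $k<J$, define the continuous functions
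$$F_k(x,v)\equiv t_k\sqrt v\wedge\frac{\kappa v}{x^2}\quad(v>0),\qquad F_k(x,v)\equiv0\quad(v\le0).$$
The schedule has four parts, in which $n$ denotes the current look.

1. *Pilot.* Let $u\equiv\lceil\sqrt a\,\ell^{-0.6}\rceil$ and $n_*\equiv\lceil\ell^{1.3}\rceil u$. Look at $u,2u,\dots,n_*$, but *interrupt* the pilot at the first look where $S_n>s_*/4$ or $uX_n^2>s_*/16$. Set $\hat\gamma\equiv0$ if it is interrupted, and $\hat\gamma\equiv1\wedge(n_*/S_{n_*})$ otherwise. Set also
$$\hat s\equiv s(\hat\mu_u),\qquad D_n\equiv\hat s-S_n,\qquad\hat m\equiv\sqrt a+\hat\gamma a.$$
2. *Halving.* While $\hat\gamma^2D_n\ge\ell^{1.4}$, and at most $4\ell$ times, take a stage of size $\lceil\hat\gamma D_n/2\rceil$.
3. *Approach.* If now $\hat\gamma^2D_n<\ell^{1.4}$, take stages of sizes $\lceil F_k(X_n,D_n)\rceil$ for $k=0,\dots,J-1$. Otherwise omit this part. Call the resulting time $\nu$.
4. *Completion.* Let $x_0\equiv e^{-\ell}$ and $x_{j+1}\equiv2x_j\exp(x_j^{1/4})$. Look at $\nu+\lceil x_j\hat m\rceil$, $j=0,1,\dots$, up to the first $j$ with $x_j\ge N$.

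### 3.4 The schedule for $r>1$

Let $g\equiv\log a$ and
$$\rho\equiv\lfloor g/(\log g)^4\rfloor,\qquad n^\flat\equiv\sqrt a\,e^{-g/(\log g)^2},\qquad n^\sharp\equiv\lceil g^3\sqrt a\rceil,$$
where $a$ is so large that $2\le\rho\le n^\flat$. The *fine grid* on $[x,x']$ consists of the integers $\lceil x(1+\eta/2)^j\wedge x'\rceil$, $j\ge0$.

1. Look at the *coarse* times $\rho,\rho^2,\dots$ that do not exceed $n^\flat$. Raise an *alarm* at the first of them for which $S_n\ge n^2g^2$.
2. After an alarm at $n$, follow the fine grid on $[n,ng^2]$ and then look at $N$.
3. If there is no alarm, follow the fine grid from the last coarse time to $n^\sharp$. With $\tilde\gamma\equiv n^\sharp/S_{n^\sharp}$, follow the fine grid on $[\tilde\gamma a/g,\ \tilde\gamma ag]$ and then look at $N$.

## 4 Asymptotic analysis

### 4.1 The optimal performance

**Theorem 4.1.** *As $\alpha,\beta\to0$ according to (2.2), uniformly in $\mu\in M$,*
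$$\mathcal L_\mu\sim\mathsf E_\mu[\sigma]\sim\mathsf E_\mu[T(s(\mu))].$$
*For $|\mu|\le1$ these quantities are of order $m=\sqrt a+(1-\mu^2)a$.*

*Proof.* Appendix A. ∎

Thus one fully sequential test is uniformly efficient, whatever the value of $r$.

### 4.2 The number of stages

The following is the main result.

**Theorem 4.2.** *Let $\alpha,\beta\to0$ according to (2.2), with $\eta>0$ fixed.*

*(i) If $r<1$, then eventually $K^*\le3$, with equality if $\eta$ is small enough.*

*(ii) If $r=1$, then $K^*-\log^*(1/\alpha)$ remains bounded. Moreover, as $\eta\to0$,*
$$\liminf_{\alpha,\beta\to0}\{K^*-\log^*(1/\alpha)\}\ \sim\ \limsup_{\alpha,\beta\to0}\{K^*-\log^*(1/\alpha)\}\ \sim\ \Gamma\,|\log\eta|^{3/2}.$$

*(iii) If $r>1$, then*
$$K^*\sim\frac{\log|\log\alpha|}{2\log\log|\log\alpha|}.$$

*Proof.* Appendix C. ∎

**Corollary 4.2.1.** *Assume (2.2).*

*(i) Theorem 4.2(ii) remains true if $M$ is replaced by $(-1,1)$, with $\mu_0,\mu_1\in(-1,1)$. It also remains true if $M$ is replaced by $\{\mu_0,1\}$, with $|\mu_0|<1=\mu_1$.*

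*(ii) For these two sets and for $M=[-1,1]$, there are $K(\alpha,\beta)$-stage tests in $\mathcal C(\alpha,\beta)$ with $\sup_M\mathsf E_\mu[\tau]/\mathcal L_\mu\to1$ if and only if $K(\alpha,\beta)-\log^*(1/\alpha)\to\infty$. If the number of stages is bounded, this supremum tends to infinity.*

*Proof.* Appendix C. ∎

**Remarks.** The following explanations are heuristic and are not used in the proofs.

1) At $\mu=1$ the required sample size is a nondegenerate random multiple of $\sqrt a$, while a final stage must be much longer. A stage of length $x\sqrt a$ leaves the test unfinished with probability about $e^{-cx^2}$, so the next one can afford to be only exponentially longer. This produces the term $\log^*$.

2) Suppose that information $v$ is still missing and the process is near zero. A stage that overshoots with probability $e^{-\ell}$ can have length $\pi\sqrt{v/(8\ell)}$. It reduces the logarithm of the expected remaining time by about $\lambda\pi/\sqrt{8\ell}$. Integrating $d\ell/dK=\lambda\pi/\sqrt{8\ell}$ gives $K=\Gamma\ell^{3/2}$.

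3) Part (iii) is driven by mildly explosive coefficients, in the terminology of [15]. After $n$ observations, $\mu=1$ cannot be told apart from $\mu=1+1/n$. Under the latter, the test should end by time $Cn\log a$. Hence the looks can grow only by a factor of about $\log a$ on their way to $\sqrt a$.

## 5 Multistage sampling in continuous time

Let $W$ be a standard Brownian motion, $h\ge0$ and $y\in\mathbb R$. Define
$$dZ_t=-hZ_t\,dt+dW_t,\quad Z_0=y,\qquad R_t\equiv1-\int_0^tZ_{t'}^2\,dt',\qquad T_*\equiv\inf\{t:R_t\le0\}.$$
This is the limit of the autoregression near the unit root [8, 14]. Specifically, if $v\to\infty$, $(1-\mu)\sqrt v\to h$ and $v^{-1/4}X_0\to y$, then
$$v^{-1/4}X_{\lfloor t\sqrt v\rfloor}\Rightarrow Z_t\qquad\text{locally uniformly in }t. \tag{5.1}$$

A *$K$-stage sampler* is a sequence of finite times $0=\nu_0\le\dots\le\nu_K$, where $\nu_{k+1}$ is determined by the path up to $\nu_k$ and independent randomization.

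**Theorem 5.1.** *For each $\epsilon\in(0,1/10)$ there is $\kappa>0$ such that the following holds for all large $\ell$. The number $J$ in (3.3) is at most $(1+2\epsilon)\Gamma\ell^{3/2}$. Moreover, for all $y\in\mathbb R$ and $0\le h\le\ell^{0.9}$, the sampler $\nu_{k+1}=\nu_k+F_k(Z_{\nu_k},R_{\nu_k})$ satisfies*
$$\mathsf E[(\nu_J-T_*)^+]+\mathsf E\Big[\sqrt{R_{\nu_J}^+}\Big]\le e^{-(1-2\epsilon)\ell}.$$

**Theorem 5.2.** *Let $h=y=0$. Suppose that a $K$-stage sampler satisfies $\mathsf E[(\nu_K-T_*)^+]\le\eta$ and $\mathsf P(\nu_K<T_*)\le p$, where $\eta,p>0$.*

*(i) Then $K\ge\log^*(1/p)-C(\eta)$, where $C(\eta)$ depends only on $\eta$.*

*(ii) For every $\epsilon>0$ there is $\eta_0>0$ such that, if $\eta<\eta_0$ and $p<\eta/2$, then*
$$K\ge\log^*(1/p)+(1-\epsilon)\Gamma|\log\eta|^{3/2}.$$

*Proofs.* Appendix B. ∎

## 6 Conclusion

For the Gaussian autoregression, one fully sequential test is efficient over any bounded range of coefficients. The number of stages needed to match it is three on compact stationary ranges, grows like an iterated logarithm once the range reaches the unit root, and grows faster once the range crosses it.

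The analysis assumes a known variance and comparable error exponents, and the limit in $\eta$ is taken after the limit in $\alpha,\beta$. The schedules are built for the asymptotic analysis and have not been tuned for finite samples. Higher-order autoregressions, non-Gaussian innovations and a joint limit in $\alpha$ and $\eta$ remain open.

## Appendix A

Set $w_n\equiv\mathsf E_\mu[S_n]$.

**Lemma A.1.** *Let $|\mu|\le r$, $n\ge2$ and $z,v>0$, and let $\zeta$ be a finite stopping time.*

*(a) We have $c\,n(n\wedge\gamma^{-1})\le w_n\le n^2e^{2\theta n}\wedge(n/\gamma)$. If $|\mu|>1$, then $w_n\asymp e^{2\theta n}(n\wedge\theta^{-1})^2$.*

*(b) We have $\mathsf P_\mu(S_n\le zw_n)\le2\sqrt z$ and $\mathsf P_\mu(S_n\ge zw_n)\le2e^{-z/4}$.*

*(c) For integers $2\le k\le n$, $\mathsf P_\mu(S_n\le c\,n(k\wedge\gamma^{-1}))\le e^{-cn/k}$.*

*(d) Given $\mathcal F_\zeta$, the time needed after $\zeta$ to increase $S$ by $v$ is stochastically at most $T(v)$. Moreover, $\mathsf P_\mu(T(v)>jn)\le\mathsf P_\mu(T(v)>n)^j$ for integers $j\ge1$, and*
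$$\mathsf E_\mu[T(v)]\le C(1+\sqrt v+\gamma v),\qquad\mathsf P_\mu\big(T(v)>z\,\mathsf E_\mu[T(v)]\big)\le Ce^{-cz}.$$

*(e) If $|\mu|<1$ and $z\ge1$, then, given $\mathcal F_\zeta$, with probability at least $1-2e^{-z^2}$,*
$$\Big|\sqrt{S_{\zeta+n}-S_\zeta}-\sqrt{n/\gamma}\Big|\le|X_\zeta|/\sqrt\gamma+Cz/\gamma.$$

*Proof.* Part (a) follows from $w_n=\sum_{j=0}^{n-2}(n-1-j)\mu^{2j}$.

The ratio $S_n/w_n$ is a convex combination of independent $\chi_1^2$ variables. Hence $\mathsf E_\mu[e^{-S_n/(2zw_n)}]\le(1+1/z)^{-1/2}$ and $\mathsf E_\mu[e^{S_n/(4w_n)}]\le\sqrt2$. Markov's inequality gives (b).

Given $\mathcal F_\zeta$, the vector $(X_{\zeta+i})_{0\le i<n}$ equals $(\mu^iX_\zeta)_{0\le i<n}$ plus an independent copy of $(X_i)_{0\le i<n}$. By Anderson's inequality [2], shifting a centered Gaussian vector stochastically increases its norm. So $S_{\zeta+n}-S_\zeta$ stochastically dominates $S_n$, which gives the first two claims in (d). The two displayed bounds follow, because $\mathsf P_\mu(T(v)>n)\le1/2$ whenever $w_n\ge16v$ or $n\ge2\mathsf E_\mu[T(v)]$.

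For (c), consider $j=\lfloor n/k\rfloor$ consecutive blocks of length $k$. Each adds more than $w_k/16$ to $S$ with conditional probability at least $1/2$. More than $j/4$ of them do so, except with probability $e^{-j/8}$. Now use (a).

For (e), the shift above has norm at most $|X_\zeta|/\sqrt\gamma$, and $\sqrt{S_n}$ is a $(2/\gamma)$-Lipschitz function of the innovations. Apply Gaussian concentration, together with $\operatorname{Var}(\sqrt{S_n})\le4/\gamma^2$ and $0\le n/\gamma-w_n\le\gamma^{-2}$. ∎

*Proof of Theorem 3.1.* Under $\mathsf P_\mu$, the process $\exp\{t(U_n-\mu S_n)-t^2S_n/2\}$ is a martingale for each $t$. Integrating over a standard Gaussian $t$ and applying the maximal inequality gives
$$\mathsf P_\mu\big(|U_n-\mu S_n|\ge B_x(S_n)\text{ for some }n\big)\le e^{-x}. \tag{A.1}$$
If both inequalities in (3.1) fail, then $(\mu_1-\mu_0)S_n<B_{a+1}(S_n)+B_{b+1}(S_n)$. Since $B_x(v)/v$ decreases in $v$, this forces $S_n<\bar v$ for a suitable $C_1$. Thus $\sigma\le T(\bar v)$.

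By Lemma A.1(c) with $k=2$, we can choose $C_2$ so that $\mathsf P_\mu(S_N<\bar v)\le(\alpha\wedge\beta)/2$. By (A.1), the first inequality in (3.1) ever holds with probability at most $\alpha/e$ when $\mu\le\mu_0$. The second does so with probability at most $\beta/e$ when $\mu\ge\mu_1$. Since $1/e+1/2<1$, the error constraints are met. ∎

From now on, an event is *negligible* if its probability is $O(a^{-q})$ for every $q$, uniformly in $\mu$. The times $T(v)$ with $v\le Ca$, and the sample sizes of the tests in Section 3, have second moments $O(a^2)$. Negligible events therefore contribute $o(1)$ to their expectations.

We write $s=s(\mu)$, $\delta\equiv a^{-1/10}$ and $T_\pm\equiv T((1\pm\delta)s)$.

**Lemma A.2.** *The following hold uniformly in $\mu\in M$.*

*(a) The event $\{\tau<T_-\}$ is negligible, uniformly over $\mathcal C(\alpha,\beta)$, and so is $\{\sigma>T_+\}$.*

*(b) If $n/\sqrt a$ is bounded away from zero, then $|\hat\mu_n-\mu|=O(a^{-1/8})$ and $|s(\hat\mu_n)/s-1|\le\delta$ outside a negligible event.*

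*(c) We have $\mathsf E_\mu[T_+-T_-]=o(\mathsf E_\mu[T(s)])$. If $|\mu|\le1$, then $\mathsf E_\mu[T(s)]\asymp m$.*

*Proof.* Let $\Omega$ be the event that $|U_n-\mu S_n|<B_{a^{1/4}}(S_n)$ for all $n$. Its complement is negligible by (A.1).

(a) If $\mu\le\mu_0$, then $\mathsf P_\mu(d=1)\le\alpha$. If $\mu>\mu_0$, then $(\mu-\mu_0)^2s/2\le a$. In that case, on $\Omega\cap\{\tau<T_-\}$, the log-likelihood ratio (2.3) against $\mu_0$ at time $\tau$ is at most $(1-\delta)a+Ca^{5/8}\le(1-\delta/2)a$. A change of measure gives
$$\mathsf P_\mu(\Omega,\ \tau<T_-,\ d=1)\le\alpha e^{(1-\delta/2)a}=e^{-\delta a/2}.$$
The decision $d=0$ is treated in the same way.

For the second claim, suppose by symmetry that $s=2a/(\mu-\mu_0)^2$ with $\mu>\mu_0$. For $v\ge(1+\delta)s$,
$$\frac{B_{a+1}(v)+B_{a^{1/4}}(v)}{v}\le\frac{(\mu-\mu_0)(1+O(a^{-3/8}))}{\sqrt{1+\delta}}\le\mu-\mu_0.$$
So on $\Omega$ the first inequality in (3.1) holds at $T_+$.

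(b) By Lemma A.1(c), $S_n\ge cn$ outside a negligible event. Then use the definition of $\Omega$ and the Lipschitz property of $\log s$.

(c) It suffices to consider sequences of $(\alpha,\beta,\mu)$ along which $\theta\sqrt a$ is bounded or tends to infinity.

In the first case, Lemma A.1(a) and Markov's inequality give $\mathsf E_\mu[T(s)]\ge cm$. Lemma A.1(d) gives $\mathsf E_\mu[T(s)]\le Cm$ and $\mathsf E_\mu[T_+-T_-]\le\mathsf E_\mu[T(2\delta s)]=o(m)$.

In the second case, let $n^\circ\equiv\theta^{-1}\log(\theta\sqrt a)$ and $v\asymp a$. For fixed $\epsilon>0$ and $n\le(1-\epsilon)n^\circ$ we have $w_n=o(a)$, so $\mathsf P_\mu(T(v)\le(1-\epsilon)n^\circ)\to0$. For $n\ge n^\circ$, Lemma A.1(a),(b) give $\mathsf P_\mu(T(v)>n)\le Ce^{-\theta(n-n^\circ)}$. Since $\theta n^\circ\to\infty$, we obtain $\mathsf E_\mu[T(v)]\sim n^\circ$. Apply this with $v=s$ and $v=(1\pm\delta)s$. ∎

*Proof of Theorem 4.1.* By Lemma A.2(a),
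$$\mathsf E_\mu[T_-]-o(1)\le\mathcal L_\mu\le\mathsf E_\mu[\sigma]\le\mathsf E_\mu[T_+]+o(1).$$
Now apply Lemma A.2(c). ∎

## Appendix B

We use two standard facts. First, the largest eigenvalue of the Brownian covariance on $[0,1]$ is $4/\pi^2$, so
$$\log\mathsf P\Big(\int_0^1W_t^2\,dt\ge z\Big)\sim-\frac{\pi^2z}{8}\qquad\text{as }z\to\infty. \tag{B.1}$$
Second, the operator in (3.2) has a positive, even, Schwartz eigenfunction $\psi$ with eigenvalue $\lambda$. Its lowest Dirichlet eigenvalue on $[-A,A]$ has a positive eigenfunction and decreases to $\lambda$ as $A\to\infty$ (see [7] and the variational principle).

Define
$$\mathcal Hf\equiv\tfrac12f''+\tfrac14y^3f'-\tfrac12y^2f.$$
The substitution $f=e^{-y^4/16}\psi$ turns $-\mathcal H$ into the operator in (3.2). The generator of $(Z,R)$ is $\mathcal A\equiv\tfrac12\partial_x^2-hx\partial_x-x^2\partial_v$. With $y=xv^{-1/4}$, differentiation gives
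$$\mathcal A\big[\sqrt v\,f(y)\big]=\mathcal Hf(y)-h\sqrt v\,yf'(y). \tag{B.2}$$
Rescaling time by $\sqrt v$ and space by $v^{1/4}$ maps the state $(x,v)$ to $(y,1)$ and replaces $h$ by $h\sqrt v$.

*Proof of Theorem 5.1.* Constants in this proof may depend on $\epsilon$. For $k<J$ we have $t_k\asymp\ell^{-1/2}$, and $\ell_k^{3/2}$ decreases at each step by $(1+o(1))(1-\epsilon)^{3/2}/\Gamma$. This gives the bound on $J$.

*Step 1: the probability of crossing.* Let $Z^0$ be the process started at zero, and $I_t\equiv\int_0^tZ^0$. Then $W=Z^0+hI$ and $\int_0^tZ^0I=I_t^2/2\ge0$, so
$$\int_0^t(Z^0)^2\le\int_0^tW^2. \tag{B.3}$$
In rescaled units, the stage taken at $\nu_k$ has length $t=t_k\wedge(\kappa/y^2)$. The mean of $Z$ over this stage has $L^2$ norm at most $|y|\sqrt t\le\sqrt\kappa$. By (B.3) and (B.1), for $\kappa$ small and $\ell$ large, the stage reaches $T_*$ with conditional probability at most
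$$\mathsf P\Big(t_k^2\int_0^1W^2\ge(1-\sqrt\kappa)^2\Big)\le\exp\Big\{-\frac{(1-\epsilon)\pi^2}{8t_k^2}\Big\}=e^{-\ell_k}. \tag{B.4}$$

*Step 2: a supermartingale.* Let $\varphi\equiv e^{-y^4/16}\psi$, normalized to have maximum $1$, and let $\lambda'\equiv(1-\epsilon)\lambda$. Choose $c_0>0$ so that $c_0(\lambda'-y^2/4)\le\epsilon\lambda\varphi(y)$ for all $y$. With $f\equiv\varphi+c_0$ and $\epsilon'\equiv c_0/(4+4c_0)$,
$$\mathcal Hf=-\lambda\varphi-c_0y^2/2\le-(\lambda'+\epsilon'y^2)f.$$
Since $\varphi$ is even with bounded second derivative, $|f'(y)|\le C_3|y|f(y)$ for some $C_3$. Define
$$V(x,v)\equiv\sqrt v\,f(xv^{-1/4})\,e^{2C_3h\sqrt v}\quad(v>0),\qquad V(x,v)\equiv0\quad(v\le0).$$
By (B.2),
$$\mathcal AV=e^{2C_3h\sqrt v}\big\{\mathcal Hf-h\sqrt v\,(yf'+C_3y^2f)\big\}\le-\Big(\frac{\lambda'}{\sqrt v}+\frac{\epsilon'x^2}{v}\Big)V.$$
Start $(Z,R)$ at $(x,v)$ with $0<v\le1$. Since $R$ decreases, Itô's formula, localization and Fatou's lemma give, for each $t$,
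$$\mathsf E\big[(v/R_t)^{\epsilon'}V(Z_t,R_t);\ R_t>0\big]\le e^{-\lambda't/\sqrt v}\,V(x,v). \tag{B.5}$$

*Step 3: one stage.* We claim that, with $t=F_k(x,v)$,
$$\mathsf E[V(Z_t,R_t)]\le e^{-\lambda't_k}V(x,v). \tag{B.6}$$
If $t=t_k\sqrt v$, this follows from (B.5).

Otherwise $y^2\ge\kappa/t_k\ge c\sqrt\ell$. In rescaled units, consider the initial part of the stage of length $t'\equiv(\kappa/y^2)\wedge\ell^{-0.9}$. There the mean of $Z$ has $L^2$ norm at least $|y|\sqrt{t'}/e$, and $y^2t'\ge c\ell^{-0.4}$. By (B.3) and Markov's inequality, the norm of $Z^0$ exceeds $|y|\sqrt{t'}/(2e)$ with probability at most $Ct'/y^2\le C\ell^{-1.4}$. Outside that event, $R_t\le(1-c\ell^{-0.4})v$.

Since $f$ is bounded above and below, we always have $V(Z_t,R_t)\le CV(x,v)$. Together with (B.5), this gives
$$\mathsf E[V(Z_t,R_t)]\le\big\{(1-c\ell^{-0.4})^{\epsilon'}+C\ell^{-1.4}\big\}V(x,v).$$
For large $\ell$ this implies (B.6), because $t_k\asymp\ell^{-1/2}$.

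*Step 4: conclusion.* Iterating (B.6) and using $f\ge c_0$, we obtain
$$\mathsf E\Big[\sqrt{R_{\nu_k}^+}\Big]\le Ce^{2C_3h}e^{-(\ell-\ell_k)},\qquad k\le J.$$
The overshoot is at most the length of the stage that reaches $T_*$. By (B.4),
$$\mathsf E[(\nu_J-T_*)^+]\le\sum_{k<J}t_ke^{-\ell_k}\,\mathsf E\Big[\sqrt{R_{\nu_k}^+}\Big]\le CJe^{2C_3h-\ell}.$$
The theorem follows from $h\le\ell^{0.9}$ and $\ell_J\le\epsilon\ell$. ∎

*Proof of Theorem 5.2.* We extend the sampler by empty stages when necessary. Here $Z=W$.

*Step 1: the iterated logarithm.* By (5.1) and Lemma A.1(d), $T_*$ has finite moments. Let $\bar B\equiv\mathsf E[T_*]+(\eta\vee1)$, so that $\mathsf E[\nu_K]\le\bar B$. Say that $Q(k,z)$ holds if
$$\mathsf P\big(R_{\nu_k}\ge1/z,\ |W_{\nu_k}|\le z\big)\ge1/z.$$
We show that $Q(k,z)$ implies $Q(k+1,\exp(z^7))$ for all $z\ge z_0$, where $z_0\ge8$ depends only on $\bar B$.

By Markov's inequality, with probability at least $1/(2z)$ the event in $Q(k,z)$ occurs and the next stage has length at most $2\bar Bz$. Both conditions are determined at time $\nu_k$.

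Consider the path that moves linearly from $W_{\nu_k}$ to zero in time $z^{-4}$ and then stays there. By the Cameron–Martin formula, $W$ remains within $z^{-2}$ of this path for a time $2\bar Bz$ with conditional probability at least
$$e^{-z^6/2}\,\mathsf P\Big(\sup_{t\le2\bar Bz}|W_t|\le z^{-2}\Big)\ge\exp(-z^6/2-C\bar Bz^5).$$
In that case $|W|\le z+1$ throughout, and $R$ decreases by at most $2z^{-2}+4\bar Bz^{-3}\le1/(2z)$. This proves the implication.

If $z'=\exp(z^7)$ and $z\ge8$, then $z'^8\le\exp(z^8)$. Also, $Q(K,z)$ implies $p\ge1/z$. Consequently, for $k\le K$ and $z\ge z_0$,
$$Q(k,z)\quad\Longrightarrow\quad\log^*(1/p)\le K-k+\log^*(z^8). \tag{B.7}$$
Since $Q(0,z_0)$ holds, part (i) follows.

*Step 2: one stage.* Fix a small $\epsilon>0$. Choose $A$ so that the lowest Dirichlet eigenvalue $\lambda_A$ of $-\mathcal H$ on $[-A,A]$ is at most $(1+\epsilon)\lambda$. Let $\varphi_A$ be its positive eigenfunction, with maximum $1$ and extended by zero. Set
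$$V(x,v)\equiv\sqrt v\,\varphi_A(xv^{-1/4})\quad(v>0),\qquad V(x,v)\equiv0\quad(v\le0),$$
and $q_k\equiv\mathsf E[V(W_{\nu_k},R_{\nu_k})]$. Fix a small $t>0$ and consider a stage taken from a state $(x,v)$ with $V(x,v)>0$.

Suppose first that its length is at most $t\sqrt v$, and rescale to $v=1$. By (B.2), $\exp(\lambda_A\int R^{-1/2})\,V(W,R)$ is a martingale until $WR^{-1/4}$ leaves $(-A,A)$, at which time it vanishes. Until then $R\ge1-A^2t$ during the stage, so the martingale is bounded. For small $t$, the expected value of $V$ after the stage is therefore at least $e^{-(1+2\epsilon)\lambda t}V(x,v)$.

Suppose next that its length exceeds $t\sqrt v$. By Anderson's inequality and scaling, its expected overshoot is at least
$$\sqrt v\,\omega(t)\ge\omega(t)V(x,v),\qquad\text{where }\omega(t)\equiv\mathsf E[(t-T_*)^+].$$

The total expected overshoot is at most $\eta$, so stages of the second kind account for at most $\eta/\omega(t)$ of $q_k$. Hence
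$$q_{k+1}\ge e^{-(1+2\epsilon)\lambda t}\big(q_k-\eta/\omega(t)\big). \tag{B.8}$$
Moreover, $\omega(t)=\int_0^t\mathsf P(T_*\le t')\,dt'$, so (B.1) gives $\log\omega(t)\sim-\pi^2/(8t^2)$ as $t\to0$.

*Step 3: iteration.* Let $L\equiv|\log\eta|$, $L_0\equiv(1-\epsilon)L$, and
$$\bar t_k\equiv\frac{(1+\epsilon)\pi}{\sqrt{8L_k}},\qquad L_{k+1}\equiv L_k-(1+3\epsilon)\lambda\bar t_k,\qquad \bar J\equiv\min\{k:L_k<\epsilon L\}.$$
For large $L$ we have $q_0=\varphi_A(0)\ge\eta e^{L_0}$. For $k<\bar J$ we also have $\omega(\bar t_k)\ge L^2e^{-L_k}$ and $1-L^{-2}\ge e^{-\epsilon\lambda\bar t_k}$. Induction with (B.8) gives $q_k\ge\eta e^{L_k}$ for $k\le\bar J$. In particular, $q_{\bar J}\ge\eta$.

Since $V\le\sqrt{R^+}\le1$, it follows that
$$\mathsf P\big(R_{\nu_{\bar J}}\ge\eta^2/4,\ |W_{\nu_{\bar J}}|\le A\big)\ge\eta/2.$$
This forces $K>\bar J$, because $p<\eta/2$. For small $\eta$ it also gives $Q(\bar J,4/\eta^2)$. By (B.7),
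$$K\ge\log^*(1/p)+\bar J-o(L^{3/2}).$$
Finally, $L_k^{3/2}$ decreases by at most $(1+\epsilon)(1+3\epsilon)/\Gamma$ per step, so $\bar J\ge(1-O(\epsilon))\Gamma L^{3/2}$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

## Appendix C

### Proof of Theorem 4.2(i)

Here $\gamma\ge1-r^2$. By Lemmas A.1(e) and A.2, uniformly in $\mu$, both $\sigma/(\gamma s)$ and $(1-\hat\mu_{n_1}^2)s(\hat\mu_{n_1})/(\gamma s)$ tend to $1$ in probability. The schedule of Subsection 3.2 therefore stops at its second look with probability tending to $1$. Since $N=O(\gamma s)$, its expected sample size is at most $(1+\eta/2+o(1))\mathsf E_\mu[\sigma]$. Theorem 4.1 gives (2.1).

For the converse, let $t(\mu)\equiv\lim\gamma s(\mu)/a$. This function is continuous and not constant. Choose $\mu',\mu''$ with $t(\mu')<t(\mu'')$, such that the two terms in (2.4), divided by $a$, have different limits at $\mu''$. By symmetry, assume that the first term is the smaller.

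Suppose that a 2-stage test satisfies (2.1), along a sequence with $\alpha,\beta\to0$. Since $\tau\ge(1-o(1))t(\mu)a$ with probability tending to $1$,
$$\mathsf P_\mu\big(\tau>(1+4\eta)t(\mu)a\big)\le1/4+o(1).$$
Let $n'\equiv\lfloor(1-\eta)t(\mu'')a\rfloor$ and $n''\equiv\lceil(1+4\eta)t(\mu'')a\rceil$. The law of $n_1$ does not depend on $\mu$. For small $\eta$, the event $E\equiv\{n_1\le n',\ \tau\le n''\}$ therefore has $\mathsf P_{\mu''}$-probability at least $1/2-o(1)$. It belongs to $\mathcal F_{n'}$.

Let $\mathsf Q$ be the law under which the coefficient is $\mu''$ up to time $n'$ and $\mu_0$ afterwards. Then $\mathsf Q(E)=\mathsf P_{\mu''}(E)$. By Lemma A.1(e), the following hold at time $n''$ in $\mathsf Q$-probability:

- the log-likelihood ratio of $\mathsf Q$ against $\mathsf P_{\mu_0}$ is $(1-\eta+o(1))a$;
- against $\mathsf P_{\mu''\vee\mu_1}$ it is at most $(1-c+C\eta+o(1))b$, with $c,C$ independent of $\eta$.

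For small $\eta$, a change of measure gives $\mathsf Q(E,d=1)\to0$ and $\mathsf Q(E,d=0)\to0$, a contradiction. ∎

### Proof of Theorem 4.2(ii): the lower bound

Consider a $K$-stage test with $\mathsf E_1[\tau]\le(1+\eta)\mathsf E_1[\sigma]$, as (2.1) implies. Under $\mathsf P_1$, realize $X_n$ as the values at the integers of a Brownian motion $\tilde W$. Let $s=s(1)$ and $s'\equiv(1-2\delta)s$, and set
$$W_t\equiv s'^{-1/4}\,\tilde W_{t\sqrt{s'}},\qquad\nu_k\equiv n_k/\sqrt{s'}.$$
This is a $K$-stage sampler, and $\nu_K<T_*$ exactly when $\int_0^\tau\tilde W^2<s'$. That event requires at least one of
$$\tau<T_-,\qquad\tau>a^{0.55},\qquad\int_0^{a^{0.55}}\big|\tilde W_t^2-\tilde W_{\lfloor t\rfloor}^2\big|\,dt\ge\delta s.$$
The first is negligible. The second has probability $O(a^{-0.05})$, because $\mathsf E_1[\tau]=O(\sqrt a)$. The integral has expectation $O(a^{0.825})$, while $\delta s\asymp a^{0.9}$. Thus $\mathsf P(\nu_K<T_*)\le p\equiv Ca^{-0.05}$, and eventually $\log^*(1/p)\ge\log^*(1/\alpha)-2$.

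By Theorem 4.1, (5.1) and the uniform integrability in Lemma A.1(d), $\mathsf E_1[\sigma]/\sqrt s\to\mathsf E[T_*]$. Therefore
$$\mathsf E[(\nu_K-T_*)^+]=\mathsf E[\nu_K]-\mathsf E[T_*]+\mathsf E[(T_*-\nu_K)^+]\le\eta\,\mathsf E[T_*]+o(1).$$
Theorem 5.2, with $(1+\mathsf E[T_*])\eta$ in place of $\eta$, gives both lower bounds in Theorem 4.2(ii). ∎

### Proof of Theorem 4.2(ii): the upper bound

We use the schedule of Subsection 3.3, with $\kappa$ from Theorem 5.1. We take $\ell$ large given $\epsilon$, and then $a$ large given $\ell$. All bounds are uniform in $\mu\in[-1,1]$, and $c,C$ do not depend on $\ell$.

*Step 1: the pilot and the halving.* Let $\nu'$ be the time at which the halving ends, and $D'\equiv D_{\nu'}$. Let $\Omega'\in\mathcal F_{\nu'}$ be the event that
$$4^{-4\ell}s_*/2\le D'\le Ca,\qquad|X_{\nu'}|\le\ell a^{1/4},$$
and that one of the following holds:

- the approach is run and $\gamma\sqrt{D'}\le\ell^{0.9}$;
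- the approach is omitted and $\sqrt{D'}+\gamma D'\le Ce^{-\ell}m$.

We show that
$$\mathsf P_\mu(\Omega')\ge1-\exp(-\ell^{1.05}). \tag{C.1}$$
To do so, we discard $O(\ell^{1.3})$ events, each of probability at most $C\exp(-c\ell^{1.1})$.

At the start of a pilot stage, $S_n\le s_*/4$ and $\sqrt u\,|X_n|\le\sqrt{s_*}/4$. By Lemma A.1(b), the centered part of the stage has norm at most $\sqrt{s_*}/4$, except with probability $2\exp(-c\ell^{1.2})$. So we may assume that the pilot ends with $S_n\le s_*/2$. Since $\operatorname{Var}(X_n)\le n_*$, we may also assume that $|X_n|\le\ell a^{1/4}$ at all its looks.

Let $H\equiv\gamma\sqrt a$. We make three observations.

- If $H\ge\ell^{0.8}$, then Lemma A.1(e) with $z=cH$, and the bound $\operatorname{Var}(X_n)\le1/\gamma$, give
$$\mathsf P_\mu(\text{interruption})\le2e^{-cH^2}+2\lceil\ell^{1.3}\rceil e^{-cH\ell^{0.6}}\le e^{-c'H\ell^{0.6}}. \tag{C.2}$$
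- If $H\le\ell^{0.6}$, then Lemma A.1(c) with $k=u$ gives $S_{n_*}>ca\ell^{0.1}>s_*/4$, except with probability $e^{-c\ell^{1.3}}$. In that case the pilot is interrupted.
- If $H>\ell^{0.6}$, then $\gamma n_*\ge\ell^{1.3}$. By Lemma A.1(e) with $z=\ell^{0.55}$, we may assume that $n_*/S_{n_*}=\gamma(1+O(\ell^{-0.1}))$. We may also assume that $\sqrt\gamma\,|X_{n_*}|\le\ell^{0.55}$.

Thus, after an interruption we have $H<\ell^{0.8}$, there is no halving, and $\Omega'$ holds.

Without an interruption we have $H>\ell^{0.6}$ and $\hat\gamma=\gamma(1+O(\ell^{-0.1}))$. Consider a halving stage that starts at $n$ with $\sqrt\gamma\,|X_n|\le\ell^{0.55}$. Its size $j$ satisfies $\gamma j\ge\ell^{1.4}/4$, so $|\mu|^j\le1/2$. The centered part of $X_{n+j}$ has variance at most $1/\gamma$, so we may assume that $\sqrt\gamma\,|X_{n+j}|\le\ell^{0.55}$ as well.

With $z=\ell^{0.55}$, the right side in Lemma A.1(e) is $O(\ell^{-0.15})\sqrt{D_n}$. Also $j/\gamma=(1/2+O(\ell^{-0.1}))D_n$. So we may assume that $D_{n+j}/D_n\in[1/4,3/4]$.

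If the approach is then run, $\gamma\sqrt{D'}\le2\ell^{0.7}$. If it is omitted, then $\gamma\sqrt{D'}\ge1$ and $D'\le(3/4)^{4\ell}\hat s\le Ce^{-\ell}a$. In both cases $\Omega'$ holds, which proves (C.1).

*Step 2: the estimated scale.* We claim that
$$\mathsf E_\mu[\hat m^2]\le Cm^2,\qquad\mathsf P_\mu(m>z\hat m)\le Ce^{-cz}\quad(z\ge\ell). \tag{C.3}$$
For $z\ge1$, Lemma A.1(c) with $n=n_*$ and $k=\lfloor a/(zm)\rfloor$ gives $\mathsf P_\mu(\hat\gamma a>Czm)\le e^{-cz}$. When $k<2$, this bound holds trivially because $\hat\gamma\le1$. This proves the first claim.

Next, $m>z\hat m$ requires either an interruption with $H>z-1$, or $S_{n_*}>zn_*/\gamma$. The second claim follows from (C.2) and Lemma A.1(b).

*Step 3: the approach.* Let $\hat T\equiv T(\hat s)$. Condition on $\mathcal F_{\nu'}$, on the part of $\Omega'$ where the approach is run. As $a\to\infty$ we have $D'\to\infty$, while $X_{\nu'}/D'^{1/4}$ and $\gamma\sqrt{D'}$ stay in compact sets. We may take $\mu\ge0$, since the approach depends only on the squared observations.

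Along any convergent subsequence, (5.1) applies with $v=D'$ and $h\le\ell^{0.9}$. The functions $F_k$ are continuous, $J$ is fixed, and $\int Z^2$ is almost surely strictly increasing. So the rescaled overshoot and the rescaled remaining information converge in law, and both are bounded. Theorem 5.1 therefore gives, uniformly,
$$\mathsf E_\mu\Big[(\nu-\hat T)^++\sqrt{D_\nu^+}\ \Big|\ \mathcal F_{\nu'}\Big]\le\big(e^{-(1-2\epsilon)\ell}+o(1)\big)\sqrt{D'}.$$

Whether or not the approach is run, Lemma A.1(d) gives
$$\mathsf E_\mu[(\hat T-\nu)^+\mid\mathcal F_\nu]\le C\big(1+\sqrt{D_\nu^+}+\gamma D_\nu^+\big).$$
On $\Omega'$, if it is run, we have $\gamma D_\nu^+\le\ell^{0.9}\sqrt{D_\nu^+}$. If it is omitted, the right side is at most $C(1+e^{-\ell}m)$.

Outside $\Omega'$ we use $\nu\le\ell^2\hat m$, (C.1), (C.3), Lemma A.1(d) and the Cauchy–Schwarz inequality. Finally, $\mathsf E_\mu|\sigma-\hat T|=o(m)$ by Lemma A.2. Altogether,
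$$\mathsf E_\mu|\nu-\sigma|\le e^{-(1-3\epsilon)\ell}\,m. \tag{C.4}$$

*Step 4: the completion.* Let $G\equiv\exp\{(\sigma/\hat m)^{1/4}\}$. The recursion for $x_j$ gives
$$\tau-\sigma\le1+e^{-\ell}\hat m+2|\nu-\sigma|\,G.$$
We have $\log G\le(\sigma/m)^{1/2}+(m/\hat m)^{1/2}$ and $\sigma\le T(\bar v)$. Lemma A.1(d) and (C.3) then give
$$\mathsf E_\mu\big[|\nu-\sigma|\,G^{1/\epsilon}\big]\le C_\epsilon\,\ell^2e^{\sqrt\ell/\epsilon}\,m.$$
By Hölder's inequality,
$$\mathsf E_\mu[|\nu-\sigma|G]\le\big(\mathsf E_\mu|\nu-\sigma|\big)^{1-\epsilon}\big(\mathsf E_\mu[|\nu-\sigma|G^{1/\epsilon}]\big)^{\epsilon}.$$
Combining this with (C.4), we obtain $\mathsf E_\mu[\tau-\sigma]\le e^{-(1-5\epsilon)\ell}m$. By Theorem 4.1, (2.1) holds eventually if $\eta$ is small and $\ell=\lceil|\log\eta|/(1-6\epsilon)\rceil$.

*Step 5: the number of looks.* The pilot and the halving use $O(\ell^{1.3})$ looks, and the approach uses at most $(1+2\epsilon)\Gamma\ell^{3/2}$. In the completion, $x_j$ reaches $8^8$ after $O(\ell)$ looks. From then on $x_{j+1}^{1/8}\ge\exp(x_j^{1/8})$, so at most $\log^*N\le\log^*(1/\alpha)$ further looks are needed.

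Since $\epsilon$ is arbitrary, this proves the upper bound as $\eta\to0$. Boundedness from above for every fixed $\eta$ follows because $K^*$ is nonincreasing in $\eta$. ∎

### Proof of Theorem 4.2(iii): the lower bound

Consider a $K$-stage test that satisfies (2.1), and let $x\equiv g\log g$. For integers $n$ with $1/(r-1)\le n\le\sqrt a/g$, define
$$E_n\equiv\{n_k\le n\text{ and }n_{k+1}>xn\text{ for some }k<K\}\in\mathcal F_n.$$
Let $\mu=1+1/n$. Lemma A.1(a),(b),(d) give $\mathcal L_\mu\le\mathsf E_\mu[T(\bar v)]\le Cng$. By Markov's inequality, $\mathsf P_\mu(E_n)\le C/\log g$.

The Kullback–Leibler divergence of $\mathsf P_1$ from $\mathsf P_\mu$ on $\mathcal F_n$ is $\mathsf E_1[S_n]/(2n^2)\le1/4$. By the data-processing inequality,
$$\mathsf P_1(E_n)\,|\log\mathsf P_\mu(E_n)|\le1/4+\log2.$$
Hence $\mathsf P_1(E_n)\to0$ uniformly in $n$. Also $\mathsf P_1(\tau\le\sqrt a/g)\to0$, by Lemmas A.1(a) and A.2(a).

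If $n<\tau$ and $E_n$ fails, then $n\in[n_{k+1}/x,\,n_{k+1})$ for some $k<K$. Therefore, on every path,
$$\sum_n\frac1n\,1\{n<\tau,\ E_n^c\}\le K(1+\log x).$$
Taking expectations under $\mathsf P_1$ gives $K(1+\log x)\ge(1/2-o(1))g$. This is the required bound, since $\log x\sim\log g$. ∎

### Proof of Theorem 4.2(iii): the upper bound

The schedule of Subsection 3.4 has at most $(1/2+o(1))g/\log g$ coarse looks and $O(g/(\log g)^2)$ others. If $\sigma$ lies in the range of a fine grid that is followed, then $\tau\le(1+\eta/2)\sigma+1$. We show that the remaining cases contribute $o(\mathsf E_\mu[\sigma])$. There are at most $g$ coarse times, so unions over them preserve negligibility.

*After an alarm at $n$.* If $\theta n\le1$, then $w_n\le Cn^2$, and the alarm is negligible by Lemma A.1(b). If $\theta n>1$, the same lemma gives $\mathsf P_\mu(T(\bar v)>ng^2)\le C\sqrt a\,e^{-g^2}$. So $\{\sigma>ng^2\}$ is negligible.

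*Beyond $n^\sharp$, without an alarm.* If $\gamma\sqrt a\le g$, then $\{\sigma>n^\sharp\}$ is negligible by Lemma A.1(d). If $\gamma\sqrt a>g$, apply Lemma A.1(e) with $z=cg$, and Lemma A.2(a). Outside a negligible event they give $\tilde\gamma\asymp\gamma$ and $\sigma\asymp\gamma a$. Then $\sigma\in[\tilde\gamma a/g,\ \tilde\gamma ag]$.

*During the coarse looks.* The event $\{\sigma\le\rho\}$ is negligible, because $w_\rho=a^{o(1)}$. Let $n$ and $\rho n$ be consecutive coarse times, and suppose that $\sigma\in(n,\rho n]$ with no alarm up to $n$.

If $\theta n\le(\log g)^2/2$, then
$$w_{\rho n}\le(n^\flat)^2e^{2\theta\rho n}\le a\,e^{-g/(\log g)^2}.$$
So $\{\sigma\le\rho n\}$ is negligible, by Lemmas A.1(b) and A.2(a).

If $\theta n>(\log g)^2/2$, then Lemma A.1(a),(b) give
$$\mathsf P_\mu(S_n<n^2g^2)\le Cg\,\theta n\,e^{-\theta n}\le g^{-10}.$$
Over all coarse times, these cases have probability at most $g^{-9}$, and in them $\tau\le\rho\sigma$. By Lemmas A.1(d) and A.2, $\mathsf E_\mu[\sigma^2]\le C(\mathsf E_\mu[\sigma])^2$. Their contribution is thus at most $C\rho g^{-4.5}\mathsf E_\mu[\sigma]=o(\mathsf E_\mu[\sigma])$.

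Since $\mathsf E_\mu[\sigma]\ge(1-o(1))\rho\to\infty$, we conclude that $\mathsf E_\mu[\tau]\le(1+\eta/2+o(1))\mathsf E_\mu[\sigma]$ uniformly in $\mu$. Theorem 4.1 gives (2.1). ∎

### Proof of Corollary 4.2.1

(i) Let $\sigma$ be the test built for $[-1,1]$. The first claim of Lemma A.2(a) uses error control only at $\mu_0$, $\mu_1$ and the true value $\mu$. So Theorem 4.1 and the upper bound hold for both smaller parameter sets.

The lower bound uses only $\mathsf P_{\mu_0}(d=1)\le\alpha$, $\mathsf P_1(d=0)\le\beta$ and $\mathsf E_1[\tau]\le(1+\eta)\mathsf E_1[\sigma]$. These are immediate for $M=\{\mu_0,1\}$. For $M=(-1,1)$, let $\mu\uparrow1$. The last two inequalities then follow from Fatou's lemma and the continuity in $\mu$ of $\mathsf E_\mu[\sigma]$, which holds because $\sigma$ is bounded.

(ii) If the supremum tends to $1$, then eventually $K\ge K^*(\alpha,\beta,\eta)$ for each $\eta$. By Theorem 4.2(ii), this forces $K-\log^*(1/\alpha)\to\infty$. Conversely, the latter condition implies $K\ge K^*(\alpha,\beta,\eta)$ eventually for each $\eta$, and we let $\eta\to0$ slowly. Finally, if the supremum is bounded along a subsequence, then $K\ge\log^*(1/\alpha)-O(1)$ along it, so $K$ is unbounded. ∎
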